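# How Many Commands Does the Strongest Enemy Need? Towards the Smallest Director for Evasion Attacks in RL

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case return of a reinforcement learning (RL) agent under observation attacks can be found by splitting the attacker in two: a learned "director" issues commands, and a fixed "actor" turns each command into a perturbation. The purpose of the split is to give the learner a small action space. Against a deterministic victim with $A$ actions, $A$ commands suffice, but against a stochastic victim the known construction, PA-AD, uses a continuum. We ask how many commands are needed when the actor is designed as well as possible.

Let $H$ be the effective horizon, let $\rho$ bound the Hellinger distance by which an attack can move the victim's action distribution, and put $\beta=\rho\sqrt H$. For $A\ge3$, we prove that the minimax gap between an $N$-command attack and the strongest attack is $\Theta(\min\{1,\beta N^{-2/(A-2)}\})$. If the actor may also read the victim's Q-function, this gap is multiplied by $\Theta(\min\{1,\beta\})$. All constants are absolute. The main tool is a sharp theorem on approximating arbitrary sets of distributions by polytopes in Hellinger distance.

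## 1 Introduction

Small perturbations of its observations can ruin a trained RL agent (Huang et al., 2017; Pattanaik et al., 2018), and a robustness evaluation is only as reliable as the attack behind it. Heuristic attacks compute one perturbation per state from the victim's policy or Q-function. They need no planning, but they can miss the worst case. The strongest attack solves a Markov decision process (MDP) whose actions are entire observations (Zhang et al., 2020; 2021).

Sun et al. (2022) shrank this MDP with PA-AD. Their actor knows the victim but not the environment, and their director learns which command to send to the actor. For a deterministic victim, a command is a target action. For a stochastic victim, it is a direction in the policy simplex. They proved that nothing is lost in either case, and they described the field as facing a trade-off between efficiency and optimality.

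A heuristic can be seen as an actor with one command, while stochastic PA-AD has infinitely many. The range in between appears not to have been studied, and we know of no lower bound on the size of a director. This leads to our question:

**If the director may use only $N$ commands, how close to the strongest adversary can the best actor bring it?**

There are two difficulties. First, errors accumulate along a trajectory, and they accumulate fastest on actions that the victim rarely takes. Ordinary polytope approximation does not protect these actions and gives a suboptimal answer. Second, an actor can do more than discretize. It can concentrate its commands around the attack suggested by the victim's Q-function, or interpret a command in the light of earlier ones. Our bounds account for both possibilities.

**Summary of Contributions**

**(1)** We determine the optimal trade-off between director size and attack strength, up to absolute constants, for every budget, horizon, number of actions and number of commands.

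**(2)** We determine what the victim's Q-function is worth to the actor. It reduces the gap by a factor of order $\beta$ when $\beta\le1$, and by at most a constant factor otherwise. In particular, the MinQ heuristic is minimax optimal, up to a constant, among one-command attacks.

**(3)** We prove a Hellinger version of the Bronshtein–Ivanov approximation theorem. It has no logarithmic loss and needs no lower bound on the probabilities.

**(4)** We show that the values of attacked policies need not form a polytope, contrary to Theorem 12 of Sun et al. (2022).

## 2 Preliminaries and Notations

**The Victim.** Let $\mathcal M=\langle\mathcal S,\mathcal A,P,R,\gamma\rangle$ be a finite MDP with rewards in $[0,1]$ and $H=1/(1-\gamma)\ge2$. Write $A=|\mathcal A|$ and $m=A-2$. We assume $A\ge3$, since two commands are exactly optimal when $A=2$. All values are multiplied by $1-\gamma$, so $V^\pi\in[0,1]$ and $Q^\pi=(1-\gamma)R+\gamma PV^\pi$. States lie in a Euclidean space on which the victim policy $\pi$ is defined. We write $\pi_s=\pi(\cdot|s)$ and $Q_s=Q(s,\cdot)$.

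**The Attacker.** The attacker replaces the observation $s$ by a point of the norm ball $\mathcal B_\epsilon(s)$. It can therefore make the victim use any distribution in
$$K_s=\{\pi(\cdot|\tilde s):\tilde s\in\mathcal B_\epsilon(s)\}\subseteq\Delta(\mathcal A).$$
The product of these sets is the *Adv-policy-set* of Sun et al. (2022). We assume only that each $K_s$ is compact. Let $V^*,Q^*$ be the victim's values under the strongest attack, so that $V^*(s)=\min_{p\in K_s}\langle p,Q^*_s\rangle$.

Every compact convex set $K\subseteq\Delta(\mathcal A)$ with a chosen point $p^0$ arises from a Lipschitz victim. Place the states far apart in $\mathbb R^A$, and near $s$ let $\pi(\cdot|s+x)$ be the Euclidean projection of $p^0+Lx$ onto $K$, with $L$ large.

**Definition 1 (Attack Radius).** Let $d(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ be the Hellinger distance. The attack has *radius at most* $\rho\in(0,\sqrt2]$ if $d(p,\pi_s)\le\rho$ for all $s$ and all $p\in K_s$. We put $\beta=\rho\sqrt H$.

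The choice $\rho=\sqrt2$ covers every victim. If the victim is a softmax whose logits move by at most $L\epsilon$, the radius is at most $L\epsilon/2$. Indeed, along the segment between two logit vectors, the speed of $\sqrt p$ is half the standard deviation of their difference.

**Definition 2 ($N$-Command Actor).** An *$N$-command actor* is a rule that receives $\mathcal S,\mathcal A,\pi,\epsilon,\rho,\gamma$, but not $P$ or $R$, and assigns to each state a *menu* $F_s\subseteq K_s$ with $1\le|F_s|\le N$. The actor is *critic-aided* if it also receives $Q^\pi$. At each step the director selects an entry of the current menu. If $V^F$ is the lowest value that a director can force, the *gap* is $\max_s\big(V^F(s)-V^*(s)\big)$.

The gap is thus the error that remains after the director has been trained perfectly.

For $w\in\mathbb R^A$, write $|w|_p=(\sum_ap_aw_a^2)^{1/2}$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

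## 3 Understanding Finite Directors via Hellinger Approximation

In this section, we first show that finite menus must in general approximate. We then identify the distance in which they should do so, and find the best possible rate.

**The Attacked Values Can Have a Curved Boundary.** With finite menus, the value functions available to a director form a finite union of convex polytopes (Dadashi et al., 2019). Theorem 12 of Sun et al. (2022) asserts the same for the whole Adv-policy-set, which might suggest that a finite director loses nothing. That assertion fails.

**Proposition 3 (A Curved Value Set).** There are a four-state, three-action MDP and a Lipschitz victim for which the value functions of the Adv-policy-set do not form a finite union of convex polytopes.

The optimality theorem for PA-AD does not rely on the polytope assertion and is unaffected.

**The Gap Is Governed by Hellinger Distance.** A director can randomize, so only the convex hull of a menu matters. Define
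$$\eta(K,F)=\max_{p\in K}\ \min_{\bar p\in\operatorname{conv}F}d(p,\bar p).$$

**Proposition 4 (Gap and Approximation Error).**

(a) For every MDP, victim and choice of menus, the gap is at most $\sqrt H\max_s\eta(K_s,F_s)$.

(b) Let the environment be the complete $A$-ary tree of depth $\lfloor H\rfloor$, in which actions select children and leaves are absorbing. Take any victim and menus with $\eta(K_s,F_s)\ge\eta$ at all internal nodes. Then some reward function gives a gap of at least $\frac14(1-e^{-H\eta^2/4})$.

Both propositions are proven in Appendix A. Whatever the shape of $K_s$, the critical accuracy for a menu is therefore a Hellinger error of order $H^{-1/2}$. The next theorem says how large a menu must be to reach a given accuracy.

**Theorem 5 (Hellinger Approximation by Polytopes).** Let $K\subseteq\Delta(\mathcal A)$ be nonempty, compact, and contained in a Hellinger ball of radius $\rho$. For every $N\ge1$ there is $F\subseteq K$ with $|F|\le N$ and
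$$\eta(K,F)\le C\rho N^{-2/(A-2)}.$$

**Remarks.** (1) The rate is optimal for all $A,N,\rho$. This follows from Proposition 4(a) and Theorem 7 below with $H=2$.

(2) Relative polytope approximation (Naszódi et al., 2017) replaces $p$ by $(1-\tau)p+\tau g$, where $g$ is the centroid and $\tau=O(N^{-2/m})$. If $g$ uses actions that $p$ does not, the Hellinger error can be of order $\rho\sqrt\tau$. This route bounds the gap by $O(\rho\sqrt{H\tau})$, or by $O(\rho H\tau)$ through total variation. Theorem 5 gives $O(\rho\sqrt H\,\tau)$.

Theorem 5 is proven in Appendix B. The proof sorts pairs, each consisting of a boundary point and a normal vector, into a small number of classes. A large coordinate of the normal can occur only at an action of small probability, and this makes the count summable over all scales.

## 4 The Optimal Trade-off between Director Size and Attack Strength

We now define the best performance of an actor and state the main result.

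**Definition 6 (Minimax Gap).** Fix $A,H,\rho$. Let $G(N)$ be the infimum, over $N$-command actors, of the supremum of the gap over all MDPs and victims with these parameters. Define $G_Q(N)$ in the same way for critic-aided actors.

**Theorem 7 (Optimal Trade-off).** For all $A\ge3$, $H\ge2$, $\rho\in(0,\sqrt2]$ and $N\ge1$,
$$G(N)\asymp\min\{1,\beta N^{-2/(A-2)}\},$$
$$G_Q(N)\asymp\min\{1,\beta\}\cdot\min\{1,\beta N^{-2/(A-2)}\}.$$
The lower bounds remain true if the actor knows $R$, offers random mixtures of perturbations, and chooses each menu as a function of all earlier states, commands and actions in the episode.

The upper bounds are proven in Appendix C and the lower bounds in Appendix D. Solving the first relation for $N$ gives the length of a command.

**Corollary 8 (Bits per Step).** For $0<\delta\le c\min\{1,\beta\}$, the least $N$ with $G(N)\le\delta$ satisfies
$$\log_2N=\frac{A-2}{2}\log_2\frac{\beta}{\delta}\pm O(A).$$

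**Deterministic versus Stochastic Victims.** A deterministic victim can be attacked optimally with $\log_2A$ bits per step. For stochastic victims, any $2^{O(A)}$ commands improve on a single command by only a constant factor in the worst case. In particular, no choice of actor lets a director with $A$ target actions replace the continuous director of PA-AD.

**How Good Are Heuristics?** Take $N=1$. Every heuristic that reads only the policy, such as MaxDiff, has worst-case gap of order $\min\{1,\beta\}$. The one-command actor in our critic-aided upper bound is MinQ, which minimizes $\langle p,Q^\pi_s\rangle$ over $K_s$. Its worst-case gap is $\Theta(\min\{1,\beta^2\})$, and no other use of $Q^\pi$ has a smaller order. Once $\rho$ reaches $H^{-1/2}$, the critic stops improving the minimax rate, for every $N$.

**Using the Menus in PA-AD.** Given a direction, the actor of Sun et al. (2022) returns the farthest point of $K_s$ on the corresponding ray from $\pi_s$. Replace each menu entry $p\ne\pi_s$ by the direction $p-\pi_s$, and add one pair of opposite directions. The hull of the resulting points contains $\pi_s$, and hence the original menu. Both upper bounds are therefore attained by the original actor, restricted to $N+2$ suitable directions per state.

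## 5 Related Work

**Evasion Attacks in RL.** Heuristic attacks were developed by Huang et al. (2017), Pattanaik et al. (2018) and Zhang et al. (2020). The last of these also bounds the damage of an attack through total variation. Russo & Proutiere (2019), Zhang et al. (2020; 2021) and McMahan et al. (2023) formulate optimal attacks as MDPs, and Liang et al. (2022) use a worst-attack Bellman operator. The closest work is Sun et al. (2022). It introduces the director and the actor, and shows by examples that heuristics can be suboptimal. Theorem 7 measures this suboptimality and covers every finite director.

**Action Quantization.** Finite approximations of continuous action sets have been analyzed under continuity or Lipschitz assumptions (Saldi et al., 2015; M. M. Sun et al., 2026). Here the set to be approximated is an arbitrary compact set of distributions. The approximation is chosen without the dynamics, and it may use a critic.

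**Convex Approximation.** The Euclidean exponent goes back to Dudley (1974) and Bronshtein & Ivanov (1975). Naszódi et al. (2017), improving on Barvinok (2014), obtain relative approximations with constants singly exponential in the dimension. Arya & Mount (2023) give volume-sensitive bounds in fixed dimension. Compton et al. (2026) study ratio covers, which approximate by individual points instead of hulls. From Bronshtein and Ivanov we borrow the idea of matching a point and its normal at the same time. Our strips are a coordinatewise form of the parametrization of Minty (1962).

**Other Tools.** Proposition 4 adapts the affinity and convex-hull testing arguments of Le Cam (1973). Appendix C uses the performance difference identity (Kakade & Langford, 2002) and a telescoping variance argument of the kind used by Azar et al. (2013). Wang et al. (2022) found curved boundaries in a related setting, where the agent's policy varies in a robust MDP.

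## 6 Conclusion

We determined how attack strength depends on the number of commands available to a director, with and without the victim's critic. The results are worst-case statements about the size of the action space, and they do not bound training time. Our menus are shown to exist, but we give no efficient way to compute them for a neural victim. Finding one is a natural next step.

# Appendix

## A Relationship between Menus and Values

### A.1 Proof of Proposition 3: A Curved Value Set

Let $s_-$ and $s_+$ be absorbing, with rewards $0$ and $1$. At $s_2$ the three actions lead to $s_-,s_+,s_+$. At $s_1$ they lead to $s_-,s_+,s_2$. The rewards at $s_1$ and $s_2$ are zero. Let every $K_s$ be a disk in the simplex, centered at the uniform distribution, with a small Euclidean radius $r>0$.

The value $x=V(s_2)$ ranges over a nondegenerate interval. Given $x$, the least value at $s_1$ is
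$$\gamma\min_{p\in K_{s_1}}\langle p,(0,1,x)\rangle=\gamma\Big(\frac{1+x}{3}-r\sqrt{\tfrac23(1-x+x^2)}\Big).$$
This function is strictly concave. The lower boundary of a finite union of convex polygons is piecewise affine, so the value set is not such a union. ∎

### A.2 Proof of Proposition 4: Gap and Approximation Error

The *affinity* of two distributions is $\sum_a\sqrt{p_ap'_a}=1-d(p,p')^2/2$. Their total variation distance lies between $d^2/2$ and $d$.

(a) Suppose that two stationary policies $\pi',\pi''$ are within distance $\eta$ at every state. By induction on $t$, their laws of $(s_0,a_0,\dots,s_t,a_t)$ from a common start have affinity at least $(1-\eta^2/2)^{t+1}\ge1-(t+1)\eta^2/2$. The total variation distance between these laws is then at most $\eta\sqrt{t+1}$. By Jensen's inequality,
$$\|V^{\pi'}-V^{\pi''}\|_\infty\le(1-\gamma)\sum_{t\ge0}\gamma^t\eta\sqrt{t+1}\le\eta\sqrt H.\tag{1}$$
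Apply this to an optimal attack and its nearest points in the sets $\operatorname{conv}F_s$, which a randomized director can realize.

(b) Put $n=\lfloor H\rfloor$. Then $n\ge H/2$ and $\gamma^n\ge(1-1/H)^H\ge1/4$. At each internal node choose a point of $K_s$ at distance at least $\eta$ from $\operatorname{conv}F_s$. Let $\lambda$ be the resulting law of the leaf.

The leaf laws available to randomized directors form a compact convex set. Each such law $\nu$ has its conditional distributions in the sets $\operatorname{conv}F_s$. Induction from the leaves shows that the affinity of $\nu$ and $\lambda$ is at most $(1-\eta^2/2)^n$. Their total variation distance is therefore at least $1-e^{-n\eta^2/2}$.

By the minimax theorem, one function $f$ from the leaves to $[0,1]$ satisfies $\langle\nu-\lambda,f\rangle\ge1-e^{-n\eta^2/2}$ for all these $\nu$. Use reward $f$ at the leaves and zero elsewhere. The gap at the root is at least $\gamma^n(1-e^{-n\eta^2/2})$. ∎

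## B Approximating the Adv-policy-set

In this appendix and in Lemma 10, $K$ is nonempty and compact, and $d(p,p^0)\le\rho$ for all $p\in K$. Call $(p,q)$ a *supporting pair* if $p$ maximizes $\langle\cdot,q\rangle$ over $K$. Adding a constant to $q$, or multiplying it by a positive number, preserves this property. Two supporting pairs satisfy $\langle p-p',q'\rangle\le0$, and so
$$\langle p-p',q\rangle\le\langle p-p',q-q'\rangle.\tag{2}$$

### B.1 A Covering Lemma

The vector $q^0$ in the next lemma will be zero for Theorem 5, and a multiple of the critic in Appendix C.

**Lemma 9 (Covering Supporting Pairs).** There is an absolute constant $C_0\ge1$ with the following property. For every $q^0\in\mathbb R^A$ and $\tau\in(0,1]$, there is $F\subseteq K$ with $|F|\le(C_0/\tau)^{m/2}$ such that, whenever $(p,q^0+z)$ is a supporting pair with
$$|z|_p\le1,\qquad\|z\|_\infty\le\frac1{\rho\tau},$$
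some $p'\in F$ satisfies $\langle p-p',q^0+z\rangle\le\rho\tau$.

*Proof.* It suffices to obtain the error $768\rho\tau$, since we can then replace $\tau$ by $\tau/768$. We normalize each eligible pair, give it a label, and keep one pair for each label.

**Step 1: Normalization.** Choose $i$ minimizing $|z_i|$ and replace $z$ by $z-z_i\mathbf 1$. This at most doubles each $|z_a|$. Put $b=q^0-q^0_i\mathbf 1$ and $q=b+z$, so that $q_i=z_i=0$. There are two types of pair.

*Type I: some $a$ has $|q_a|>2|z_a|$.* Choose $k$ minimizing $|z_k|/|q_k|$ among the coordinates with $q_k\ne0$. Then $k\ne i$, and $\theta=z_k/q_k$ satisfies $|\theta|<1/2$. Replace $q$ by $(1-\theta)q$ and, simultaneously, $z$ by $z-\theta q$. Now $z_k=0$. By the choice of $k$, each $|z_a|$ has again at most doubled.

*Type II: $|q_a|\le2|z_a|$ for all $a$.* Replace $b$ by $0$ and $z$ by $q$.

In both cases $(p,q)$ is a supporting pair and $q=b+z$, where $b$ is determined by $i$ and the type. Moreover,
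$$z_i=0,\qquad|z|_p\le4,\qquad\|z\|_\infty\le4/(\rho\tau).$$

**Step 2: Local coordinates.** Define
$$r_a=\frac{A}{\rho^2}\Big(\sqrt{p_a}-\sqrt{p^0_a}\Big)^2,\qquad v_a=Ap_az_a^2,\qquad n_a=\lceil1+r_a+v_a\rceil.$$
Then $\sum_an_a\le19A$. Hence there are at most $2^{19A}$ possible vectors $(n_a)$, and $\prod_an_a\le19^A$.

Call $a$ *stable* if $p_a^0/4<p_a<4p_a^0$. Set
$$(x_a,y_a)=\begin{cases}\Big(\sqrt{A/p^0_a}\,(p_a-p^0_a)/\rho,\ \sqrt{Ap^0_a}\,z_a\Big)&\text{if $a$ is stable},\\[3pt] \big(Ap_a/\rho^2,\ \rho z_a\big)&\text{otherwise}.\end{cases}$$
For stable $a$, we have $|x_a|\le3\sqrt{r_a}$ and $y_a^2\le4v_a$. For other $a$, we have $\sqrt{p_a}\le2\big|\sqrt{p_a}-\sqrt{p_a^0}\big|$, so $0\le x_a\le4r_a$, and also $x_ay_a^2=v_a$. In both cases,
$$|x_a|(1+y_a^2)\le12n_a^2,\qquad|y_a|\le4n_a/\tau.\tag{3}$$
Two pairs with the same $b$ and the same stable set satisfy
$$\langle p-p',q-q'\rangle=\frac\rho A\sum_a(x_a-x'_a)(y_a-y'_a).\tag{4}$$

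**Step 3: Levels and strips.** Let $J=\lceil\log_2(1/\tau)\rceil$. The *level* $j_a$ is the least integer $j\ge-J$ with $|y_a|\le2^j$. By (3), $|j_a|\le\log_2(8n_a/\tau)$.

In Type I we have $j_k=-J$. In Type II, we now choose $k\ne i$ minimizing $|j_k|$. If $j_k>-J$, we multiply $q=z$, and hence $y$, by the factor in $[1,2)$ that makes $|y_k|=2^{j_k}$. The numbers $n_a$ and $j_a$ are not recomputed.

By (3), applied before this rescaling, we have in all cases
$$|x_a|\le X_a:=48n_a^2\,4^{-\max\{j_a,0\}},\qquad|y_a|\le Y_a:=2^{j_a+1}.$$
Note that $X_aY_a=96n_a^22^{-|j_a|}$. Cut $[-2,2]$ into
$$\ell_a=\big\lceil n_a2^{-|j_a|/2}\tau^{-1/2}\big\rceil$$
equal intervals. The *strip* of $a$ is the interval containing $x_a/X_a+y_a/Y_a$. If two pairs have the same $n_a$, level and strip at $a$, the inequality $\xi\zeta\le(\xi+\zeta)^2/4$ gives
$$(x_a-x'_a)(y_a-y'_a)\le4X_aY_a/\ell_a^2\le384\tau.\tag{5}$$

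**Step 4: Labels.** The label of a pair records three groups of data:

1. the type, $i$, $k$, the sign of $y_k$, the stable set, and the vector $(n_a)$;
2. the strip of $k$, if $j_k=-J$;
3. the levels of all $a\ne i$, and the strips of all $a\notin\{i,k\}$.

Take two pairs with the same label. The $i$-th term of (4) vanishes. The $k$-th term vanishes if $j_k>-J$, because then $y_k=y'_k$. Every remaining term obeys (5). By (2), $\langle p-p',q\rangle\le384\rho\tau$.

Up to an additive constant, $q$ is the original vector multiplied by a factor of at least $1/2$. The error for the original vector is therefore at most $768\rho\tau$. Let $F$ contain the point $p'$ of one pair for each label that occurs.

**Step 5: Counting.** If $j_k=-J$, then $\ell_k\le n_k\le19A$. So the first two groups take at most $C^A$ values. Next, either $j_k=-J$ or $|j_k|\le|j_a|$ for every $a\notin\{i,k\}$. Such an $a$ exists because $A\ge3$, and its level leaves at most $2|j_a|+2$ choices for $j_k$. Given the first group, the number of values of the third is thus at most
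$$\prod_{a\notin\{i,k\}}\ \sum_{|j|\le\log_2(8n_a/\tau)}(2|j|+2)\big(1+n_a2^{-|j|/2}\tau^{-1/2}\big)\le\prod_{a\notin\{i,k\}}Cn_a\tau^{-1/2}.$$
Here we used the convergence of $\sum_j(2|j|+2)2^{-|j|/2}$ and the bound $\log^2(8x)\le C\sqrt x$ for $x\ge1$. There are at most $C^A\tau^{-m/2}$ labels in total. Since $A\le3m$, the lemma follows. ∎

### B.2 Proof of Theorem 5: Hellinger Approximation by Polytopes

Put $\tau=C_0N^{-2/m}$ and $\kappa=3\rho\tau$. We find $F$ with $\eta(K,F)\le\sqrt8\,\kappa$. If $\tau>1$ or $\kappa>1/2$, any single point of $K$ suffices, because distances in $K$ are at most $\min\{2\rho,\sqrt2\}$. Otherwise take $F$ from Lemma 9 with $q^0=0$, so that $|F|\le N$.

**Claim.** If $\|w\|_\infty\le1$ and $\langle p',w\rangle\le0$ for all $p'\in F$, then
$$\psi(p):=\langle p,w\rangle-\kappa\sqrt{|w|_p^2+\kappa^2}\le0\quad\text{for all }p\in K.$$

To prove the claim, let $p$ maximize $\psi$ on $K$, and put $\sigma=(|w|_p^2+\kappa^2)^{1/2}\ge\kappa$. The function $\psi$ is convex, and its gradient at $p$ is $z=w-\frac{\kappa}{2\sigma}w^2$, with the square taken coordinatewise. For $p'\in K$, convexity gives $\langle p'-p,z\rangle\le\psi(p')-\psi(p)\le0$. So $(p,z)$ is a supporting pair.

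Since $|z_a|\le\frac32|w_a|$, the vector $z/(\frac32\sigma)$ meets both hypotheses of Lemma 9. Since also $z\le w$, we obtain
$$\langle p,z\rangle\le\max_{p'\in F}\langle p',z\rangle+\tfrac32\sigma\rho\tau\le\kappa\sigma/2.$$
Hence $\langle p,w\rangle=\langle p,z\rangle+\frac\kappa{2\sigma}|w|_p^2\le\kappa\sigma$. This proves the claim.

Now fix any $p\in K$, and consider the compact convex set
$$\mathcal T=\{f:\langle p,f\rangle=0,\ |f|_p\le\kappa,\ \|f\|_\infty\le1/2\}.$$
For $f\in\mathcal T$, put $g=\min_{p'\in F}\langle p-p',f\rangle$. The claim applies to $w=f+g\mathbf 1$ and gives $g\le\kappa\sqrt{2\kappa^2+g^2}$. As $\kappa\le1/2$, this implies $g\le2\kappa^2$. By the minimax theorem, one point $\bar p\in\operatorname{conv}F$ satisfies $\langle p-\bar p,f\rangle\le2\kappa^2$ for all $f\in\mathcal T$.

We may assume $\bar p\ne p$. Put $u_a=(p_a-\bar p_a)/(p_a+\bar p_a)$, with $0/0=0$, and let $D=\langle p-\bar p,u\rangle$. Then $\|u\|_\infty\le1$, $|u|_p^2\le D$ and $d(p,\bar p)^2\le D$. For $t=\min\{1/4,\kappa/\sqrt D\}$, the vector $t(u-\langle p,u\rangle\mathbf 1)$ belongs to $\mathcal T$. Therefore $tD\le2\kappa^2$, and either value of $t$ gives $D\le8\kappa^2$. ∎

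## C Proof of Theorem 7: Upper Bounds

Gaps are at most $1$. Theorem 5 and Proposition 4(a) therefore give the upper bound on $G(N)$. Since $G_Q\le G$, it remains to prove that $G_Q(N)\le C\beta^2N^{-2/m}$.

We use two elementary inequalities. With $d=d(p,p')$,
$$|\langle p-p',w\rangle|\le2d\,|w|_p+d^2\|w\|_\infty,\qquad|w|_{p'}\le|w|_p+d\|w\|_\infty.\tag{6}$$
The first follows from $p-p'=2\sqrt p(\sqrt p-\sqrt{p'})-(\sqrt p-\sqrt{p'})^2$ and Cauchy–Schwarz. The second is the triangle inequality for the vectors $w\sqrt p$ and $w\sqrt{p'}$.

### C.1 A Menu Concentrated around the Critic

**Lemma 10.** Let $q^0\in\mathbb R^A$ and $\tau=\min\{1,25C_0N^{-2/m}\}$. There is $F\subseteq K$ with $|F|\le N$ such that every supporting pair $(p,q^0+z)$ with $\|z\|_\infty\le1$ satisfies
$$\min_{p'\in F}\langle p-p',q^0+z\rangle\le32\tau\big(|z|_p^2+\rho^2\big).$$
If $\tau=1$, any single maximizer of $\langle\cdot,q^0\rangle$ is such a menu.

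*Proof.* Put one maximizer $p^\circ$ of $\langle\cdot,q^0\rangle$ into $F$. For each integer $j\ge0$ with $2^j\tau<1$, add the set given by Lemma 9 for the vector $q^0/(2^j\rho)$ and the accuracy $2^j\tau$. Nothing is added if $\tau=1$. Otherwise,
$$|F|\le1+(C_0/\tau)^{m/2}\sum_{j\ge0}2^{-j/2}\le5(C_0/\tau)^{m/2}\le N.$$

Given a pair, let $j\ge0$ be least with $|z|_p\le2^j\rho$. Then $4^j\rho^2\le4(|z|_p^2+\rho^2)$. If $2^j\tau<1$, Lemma 9 applies to $z/(2^j\rho)$ and gives an error of at most $4^j\rho^2\tau$. If $2^j\tau\ge1$, use $p^\circ$. By (2), (6) and $d(p,p^\circ)\le2\rho$, its error is at most
$$\langle p-p^\circ,z\rangle\le4\cdot2^j\rho^2+4\rho^2\le8\cdot4^j\rho^2\tau.\qquad∎$$

### C.2 Summing the Errors along a Trajectory

At state $s$, the actor uses Lemma 10 with $K=K_s$ and $q^0=-Q^\pi_s$. For $N=1$ this is MinQ.

Put $e=V^\pi-V^*$ and $u=\min\{1,\beta\}$. By (1), $0\le e\le u$. Define
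$$z_s=Q^\pi_s-Q^*_s-e(s)\mathbf 1=\gamma(Pe)(s,\cdot)-e(s)\mathbf 1,$$
so that $\|z_s\|_\infty\le u\le1$. An optimal attack $p_s^*$ maximizes $\langle\cdot,-Q^\pi_s+z_s\rangle$ over $K_s$. By Lemma 10 and (6), some menu entry $\hat p_s$ satisfies
$$\langle\hat p_s-p^*_s,Q^*_s\rangle\le32\tau\big(|z_s|_{p_s^*}^2+\rho^2\big)\le32\tau\big(2|z_s|_{\hat p_s}^2+9\rho^2\big).$$

Let the director choose $\hat p_s$, and fix a start state $s_0$. Write $\Sigma[f]=\mathbb E\sum_t\gamma^tf(s_t)$ along the resulting trajectory, and put $W=\Sigma\big[|z_s|^2_{\hat p_s}\big]$. Since $\Sigma[1]=H$, the performance difference identity gives
$$V^{\hat p}(s_0)-V^*(s_0)=\Sigma\big[\langle\hat p_s-p^*_s,Q^*_s\rangle\big]\le32\tau(2W+9\beta^2).\tag{7}$$

It remains to bound $W$. Let $\phi=u-e\in[0,u]$. Then $\phi(s)-z_s(a)=(1-\gamma)u+\gamma(P\phi)(s,a)$. Squaring and applying Jensen's inequality gives
$$z_s(a)^2\le(1-\gamma)u^2+\gamma(P\phi^2)(s,a)-\phi(s)^2+2\phi(s)z_s(a).$$
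Average over $a\sim\hat p_s$ and apply $\Sigma$. The first three terms telescope to $u^2-\phi(s_0)^2\le u^2$.

For the last term, note that $\langle\pi_s,z_s\rangle=V^*(s)-\langle\pi_s,Q^*_s\rangle\le0$, because $\pi_s\in K_s$. So (6) gives $\langle\hat p_s,z_s\rangle\le2\rho|z_s|_{\hat p_s}+\rho^2$. By Cauchy–Schwarz and $u\le\min\{1,\beta\}$,
$$W\le u^2+2u\big(2\beta\sqrt W+\beta^2\big)\le3\beta^2+4\beta\sqrt W.$$
Hence $W\le25\beta^2$. By (7), the gap is at most $C\tau\beta^2\le C\beta^2N^{-2/m}$. ∎

## D Proof of Theorem 7: Lower Bounds

The hard environment turns each action into a coin toss and counts the heads. Each state has a hidden direction that is best for biasing its coin, and a small menu misses many of these directions.

### D.1 Two Auxiliary Lemmas

Let $E=\{u\in\mathbb R^A:\sum_au_a=0\}$ and $(u,v)=\frac1A\sum_au_av_a$. With $c_0=1/16$, put
$$U=\{u\in E:\|u\|_\infty\le1,\ (u,u)\le c_0^2\}.$$

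**Lemma 11 (Hidden Directions).** There are an absolute constant $c_1\in(0,1)$ and a random vector $v\in U$ with $(v,v)=c_0^2$ such that, for any $u_1,\dots,u_N\in U$,
$$\Pr\Big[\max_j\,(u_j,v)\le c_0^2\big(1-c_1N^{-2/m}\big)\Big]\ge\tfrac12.$$

*Proof.* In dimension $k\in\{A-2,A-1\}$, a Euclidean ball of radius $r\sqrt A$ has volume at most $(r\sqrt{2\pi eA/k})^k\le(8r)^k$.

The orthogonal projection of $[-\frac12,\frac12]^A$ onto $E$ lies in $[-1,1]^A$. Its fibers have length at most $\sqrt A$, so its volume is at least $A^{-1/2}$. Therefore
$$\Omega=\{w\in E:\|w\|_\infty\le1,\ (w,w)\ge c_0^2\}$$
has volume at least $A^{-1/2}-2^{-(A-1)}\ge1/(2\sqrt A)$. Draw $w$ uniformly from $\Omega$ and put $v=c_0w/\sqrt{(w,w)}$.

Let $\theta=N^{-1/m}/96$. The points of $\Omega$ within angle $\theta$ of a nonzero $u_j$ lie in a cylinder of length $\sqrt A$ and radius $\theta\sqrt A$, whose volume is at most $\sqrt A(8\theta)^m$. The union of these cylinders has probability at most $2AN(8\theta)^m=2A\cdot12^{-m}\le1/2$. Outside the union, $(u_j,v)\le c_0^2\cos\theta\le c_0^2(1-\theta^2/3)$ for all $j$. ∎

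**Lemma 12 (Counting Heads).** Let $n\ge2$, $\mu\in[\frac12,\frac34]$ and $\ell=1+\lfloor(n-1)\mu\rfloor$. Put $T(x)=\Pr[\mathrm{Bin}(n,x)\ge\ell]$. For every $\mu'\in[\frac12,\mu]$,
$$T(\mu)-T(\mu')\ge c\min\{1,\sqrt n(\mu-\mu')\}.$$

*Proof.* Put $k=n-1$ and $y=(\ell-1)/k$. The standard Stirling bound for binomial probabilities gives
$$T'(x)=n\Pr[\mathrm{Bin}(k,x)=ky]\ge n(2k)^{-1/2}e^{-k\,\mathrm{kl}(y,x)},$$
where the binary relative entropy satisfies $\mathrm{kl}(y,x)\le(y-x)^2/(x(1-x))$. If $\max\{\mu',\mu-n^{-1/2}\}\le x\le\mu$, then $|y-x|\le k^{-1/2}$ and $x(1-x)\ge3/16$. Thus $T'(x)\ge c\sqrt n$ on this interval, and integrating proves the lemma. ∎

### D.2 Actors without the Critic

**The victim.** At every state, let $\pi_s$ be uniform and let
$$K_s=\{(\mathbf 1+\rho u/2)/A:u\in U\}.$$
Each such point $p$ has $d(p,\pi_s)^2\le A\sum_a(p_a-1/A)^2\le\rho^2$. The set $K_s$ is convex, so mixtures of perturbations add no new menu entries.

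**The environment.** Let $n=\lfloor H\rfloor$, and let $M$ be a large integer. A *stage* has states $(t,h,\omega)$ with $0\le h\le t<n$ and $\omega\in\{1,\dots,M\}$. All of them have reward zero. Each pair $(t,\omega)$ carries a vector $v_{t,\omega}\in U$ with $(v_{t,\omega},v_{t,\omega})=c_0^2$.

Action $a$ tosses a coin with heads probability $\frac12+\frac14v_{t,\omega}(a)$. The time $t$ and the count $h$ of heads are then updated, and $\omega$ is redrawn uniformly. If the attack uses $u\in U$, the heads probability is $\frac12+\frac\rho8(u,v_{t,\omega})$. Its maximum over $U$ is
$$\mu=\tfrac12+\rho c_0^2/8,$$
attained at $u=v_{t,\omega}$.

Take $\ell$ and $T$ from Lemma 12. After $n$ tosses, the stage leaves by its *high exit* if there were at least $\ell$ heads, and by its *low exit* otherwise. Start with $t=h=0$ and a uniform $\omega$. An unrestricted attacker can reach the high exit with probability $T(\mu)$.

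**Choosing the hidden vectors.** Fix an actor, possibly with memory. Draw the vectors $v_{t,\omega}$ independently according to Lemma 11. The actor's input does not depend on them.

A *history* lists the index $\omega$, command, action and toss at each completed step. There are at most $n(2MNA)^n$ histories of length less than $n$. A history and the next index $\omega$ determine the next menu. Call $\omega$ *missed* after this history if every entry of that menu gives heads probability at most $\mu-\xi$, where
$$\xi=c_1c_0^2\rho N^{-2/m}/8.$$

For a fixed history, the indices are missed independently, each with probability at least $1/2$. By Hoeffding's inequality, fewer than $M/4$ are missed with probability at most $e^{-M/8}$. Take $M$ so large that $n(2MNA)^ne^{-M/8}<1$. By a union bound, we can fix vectors for which at least a quarter of the indices are missed after every history.

Under any director, the probability of heads given the history is now at most $\mu-\xi/4$. The number of heads is therefore stochastically dominated by $\mathrm{Bin}(n,\mu-\xi/4)$. So the high exit has probability at most $T(\mu)-\Gamma$, where, by Lemma 12,
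$$\Gamma:=T(\mu)-T(\mu-\xi/4)\ge c\min\{1,\beta N^{-2/m}\}.\tag{8}$$

Make the high exit absorbing with reward $0$, and the low exit absorbing with reward $1$. These rewards do not depend on the hidden vectors, so the actor may know them. The average of $V^F-V^*$ over the start states is at least $\gamma^n\Gamma\ge\Gamma/4$. This proves the lower bound on $G(N)$.

### D.3 Critic-Aided Actors

We now make the two exits look the same to the critic. Let the high exit lead to a second stage, which has $M=1$ and one fixed vector $v$ at all steps. The exits of the second stage are absorbing, with reward $0$ for high and $1$ for low.

At the entrance of the second stage, the clean value is $b=\gamma^n(1-T(1/2))$. No attack makes heads more likely than $\mu$, so the lowest attainable value there is exactly $b-\Lambda$, where
$$\Lambda=\gamma^n\big(T(\mu)-T(1/2)\big)\ge c\min\{1,\beta\}$$
by Lemma 12. Make the low exit of the first stage absorbing with reward $b$.

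Both exits of the first stage now have clean value $b$. Hence $Q^\pi((t,h,\omega),a)=\gamma^{n-t}b$ throughout the first stage, whatever the hidden vectors are. The rest of $Q^\pi$, and all of $R$, are also independent of those vectors. The argument of Appendix D.2 therefore applies to a critic-aided actor and again gives (8).

Averaged over the start states, the strongest attack gives a value of at most $\gamma^n(b-\Lambda T(\mu))$. Every director gives a value of at least $\gamma^n\big(b-\Lambda(T(\mu)-\Gamma)\big)$. The gap is at least
$$\gamma^n\Lambda\Gamma\ge c\min\{1,\beta\}\cdot\min\{1,\beta N^{-2/m}\}.$$
This completes the proof of Theorem 7. ∎
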